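# IDENTIFIABLE SURFACES AND LOCALLY CLOSED IMAGES OF THE PROJECTION OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wright showed that a class-$C^p$ identifiable surface ($p\ge2$) of a closed convex set with interior generates an open region on which the projection $P$ is $C^{p-1}$ and its derivative satisfies an invertibility condition. He conjectured the converse. We show that the conjecture fails, even for a semialgebraic set in $\mathbb R^3$ and a region of nondegenerate points on which $P$ is analytic. We then determine the missing condition. If $W$ is a bounded open convex set of nondegenerate exterior points, then $P(W)$ is a class-$C^1$ identifiable surface at the points of $W$ if and only if it is locally closed. No smoothness, rank, or dimension assumption is made. The surface is of class $C^p$ exactly when Wright's conditions also hold. It follows that, where nondegeneracy holds on a neighborhood, every minimal identifiable set is locally a $C^1$ manifold.

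**Key words.** identifiable surface, metric projection, partial smoothness, active set identification

**AMS subject classifications.** 90C25, 90C31, 52A20, 49J53

## 1. Introduction

Let $F$ be continuously differentiable, let $\Omega\subset\mathbb R^n$ be closed and convex with nonempty interior, and consider the problem

$$\min_{x\in\Omega}F(x).\tag{1}$$

Write $P$ for the projection onto $\Omega$ and $N(x)$ for the normal cone at $x$. A solution $x^*$ is the projection of $y^*=x^*-\nabla F(x^*)$. Many algorithms compute their iterates by projecting points close to $y^*$, and so they eventually enter the image under $P$ of any neighborhood of $y^*$. We ask when such an image is a smooth surface.

We call a point $y$ *nondegenerate* if

$$y-P(y)\in\operatorname{ri}N(P(y)),\tag{2}$$

where ri denotes relative interior. For $y=y^*$, this is the condition of Dunn [4].

Wright [18] introduced class-$C^p$ identifiable surfaces; the definition is recalled in §2. Extending a theorem of Holmes [10], he proved [18, Lem. 2.2, Thm. 2.6] that if $S\subset\partial\Omega$ is such a surface and $p\ge2$, then

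$$K(S)=\{x+v\mid x\in S,\ v\in\operatorname{ri}N(x)\}\tag{3}$$

is open, $P$ is $C^{p-1}$ on $K(S)$, and $P'(y)$ is invertible on $N(P(y))^\perp$ for $y\in K(S)$. He conjectured, conversely, that if these smoothness and invertibility conditions hold on an open connected set $K\subset\mathbb R^n\setminus\Omega$, then $P(K)$ is a class-$C^p$ identifiable surface. For boundaries without edges or corners, a converse is due to Fitzpatrick and Phelps [5].

Much of the later theory starts from a given manifold. Identifiable surfaces have been described through partial smoothness by Lewis [12] and Hare and Lewis [9], and through fast tracks by Hare [8]. Drusvyatskiy and Lewis [3] showed that identifiability of a $C^2$ manifold amounts to partial smoothness and nondegeneracy. Wu, Lee, and Xie [19] proved identifiability under $C^1$ partial smoothness. Šilhavý [14] deduced smoothness of $P$ from smoothness of the singular strata of $\partial\Omega$. Without assuming a manifold, Hang and Sarabi [7] characterized $C^1$ proximal maps by strict proto-differentiability.

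The closest result to the conjecture that we know is that of Lewis and Liang [13]. They obtain an identifiable manifold when the graph of $N$ is a smooth manifold and its projection to the $x$-space has *constant rank*. The conjecture does not assume constant rank, and this is where the difficulty lies.

The notion of identifiability in [3] applies to arbitrary sets. For convex $\Omega$ it can be stated as follows.

DEFINITION 1. A set $M\subset\Omega$ is *identifiable at* $\bar y$ if $P(y)\in M$ for all $y$ near $\bar y$. It is *minimal* if every set that is identifiable at $\bar y$ contains all points of $M$ sufficiently near $P(\bar y)$.

Minimal identifiable sets need not exist [3], and when they exist they need not be manifolds (see also [17]). Consider

$$\Omega_1=\{\xi\in\mathbb R^3\mid \xi_3\ge\xi_1^2,\ \xi_3\ge|\xi_2|\},\qquad \bar y=(0,0,-1).$$

The point $\bar y$ is nondegenerate. Each point of $M=\{\xi\mid\xi_3=\xi_1^2\ge|\xi_2|\}$ has the normal $(2\xi_1,0,-1)$, while the other boundary points have only multiples of $(0,\pm1,-1)$ as normals. Hence every small ball about $\bar y$ projects onto a set that agrees with $M$ near the origin. The set $M$ is closed and minimal, but it is not a manifold.

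In §2 we disprove the conjecture with an example in which $K$ has the form (3). We then prove our main result, Theorem 2.7: if $W$ is a bounded open convex set of nondegenerate exterior points, then $P(W)$ is an identifiable surface at $\bar y\in W$ exactly when it is locally closed at $P(\bar y)$. Wright's two conditions decide only its order of smoothness. Since every submanifold is locally closed, the added condition cannot be weakened, and constant rank becomes a conclusion. The set $\Omega_1$ shows that nondegeneracy at one point is not enough. Theorem 2.8 gives an exact converse for the regions (3), which need not be convex. In §3 we draw consequences for minimal identifiable sets and for gradient projection.

We write $B$ for the open unit ball. For a subspace $L$, we put $B_L=B\cap L$ and let $\Pi_L$ be the orthogonal projection onto $L$. For $x\in\Omega$, let

$$V(x)=\operatorname{span}N(x),\qquad U(x)=V(x)^\perp,\qquad r(x)=\dim V(x).$$

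Thus $U(x)$ is the lineality space of the tangent cone. Two sets *agree near* $x$ if they have the same intersection with some neighborhood of $x$. A set is *locally closed at* one of its points if it agrees with its closure near that point. We use the standard relations

$$P^{-1}(x)=x+N(x),\qquad (P(y)-P(z))^T(y-z)\ge\|P(y)-P(z)\|^2.\tag{4}$$

## 2. Identifiable surfaces and images of the projection operator

The following assumption is in force from now on.

*Assumption* 1. The set $\Omega\subset\mathbb R^n$ is closed and convex, with nonempty interior.

For $x\in\partial\Omega$, the cone $N(x)$ is then nonzero and pointed. Hence $K(S)$ is disjoint from $\Omega$ whenever $S\subset\partial\Omega$. Part (b) below is Wright's definition [18, Def. 2(b)], and part (a) isolates its requirement at a single point.

DEFINITION 2. Let $S\subset\partial\Omega$ and $1\le p\le\infty$.

(a) Let $y\notin\Omega$ and $x=P(y)\in S$. Then $S$ is a *class-$C^p$ identifiable surface at $y$* if there are $\epsilon>0$ and $C^p$ functions $g_1,\dots,g_q$ on $x+\epsilon B$ such that

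- (i) $S\cap(x+\epsilon B)$ is the set of common zeros of the $g_i$;
- (ii) at each $z\in S\cap(x+\epsilon B)$, the vectors $\nabla g_i(z)$ are linearly independent and belong to $N(z)$;
- (iii) $y-x\in\operatorname{ri}\operatorname{co}\{\nabla g_1(x),\dots,\nabla g_q(x)\}$.

(b) $S$ is a *class-$C^p$ identifiable surface* if it is connected and (a) holds for every $y\in K(S)$.

The map $P$ is the gradient of $\frac12\|y\|^2-\frac12\|y-P(y)\|^2$, so $P'(y)$ is symmetric wherever $P$ is $C^1$. With $x=P(y)$, the map $P$ is constant on $y+N(x)$. Therefore $P'(y)$ vanishes on $V(x)$ and has its range in $U(x)$. Wright's invertibility condition is thus equivalent to

$$\operatorname{rank}P'(y)=n-r(P(y)).\tag{5}$$

We first record what the presence of a surface implies. For $p\ge2$, this is the local form of [18, Lem. 2.2, Thm. 2.6].

LEMMA 2.1. *Let $S$ be a class-$C^p$ identifiable surface at $y$, with $p\ge1$. Then $y$ has a neighborhood that lies in $K(S)$ and on which $r\circ P$ is constant. If $p\ge2$, then $P$ is $C^{p-1}$ and satisfies (5) on this neighborhood.*

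*Proof.* The set $M=S\cap(x+\epsilon B)$ is a $C^p$ manifold of dimension $n-q$ contained in $\Omega$. Every normal to $\Omega$ at $z\in M$ is orthogonal to the tangent space of $M$. By Definition 2(a)(ii), the columns of $\nabla g(z)=[\nabla g_1(z)|\cdots|\nabla g_q(z)]$ therefore form a basis of $V(z)$, and their positive combinations lie in $\operatorname{ri}N(z)$. In particular, $r=q$ on $M$.

Define $\Theta(z,\lambda)=z+\nabla g(z)\lambda$ on $M\times(0,\infty)^q$. Since $P(\Theta(z,\lambda))=z$, this continuous map is injective. By invariance of domain, its image is open. The image contains $y$ and lies in $K(S)$.

If $p\ge2$, then $\Theta$ is $C^{p-1}$. Its inverse is locally Lipschitz, because $P$ and $\nabla g$ are. Hence $\Theta$ is a $C^{p-1}$ diffeomorphism, and $P$ is $C^{p-1}$ with rank $n-q$. □

Degenerate points are an evident source of trouble for the converse. In an example from [5] that is discussed in [18], $P$ is $C^1$ across the boundary of the normal cone at a corner. The next result shows that the conjecture fails even without such points. The geometry resembles that of $(\xi_1^4+\xi_2^2)^{1/2}$, the convex function without a minimal identifiable set given in [3].

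THEOREM 2.2. *There are a semialgebraic set $\Omega\subset\mathbb R^3$ satisfying Assumption 1 and a connected set $S\subset\partial\Omega$ with the following properties. The set $K=K(S)$ is open and connected, $P$ is real analytic on $K$, and (5) holds throughout $K$. Nevertheless, there are points of $K$ at which no set is a class-$C^1$ identifiable surface. In particular, $P(K)$ is not an identifiable surface.*

*If semialgebraicity is dropped and "analytic" is replaced by "$C^\infty$," these exceptional points can form a set of positive Lebesgue measure.*

*Proof.* Let $\varphi$ be $C^\infty$, with $|\varphi|,|\varphi'|,|\varphi''|\le1$ on $[-1,1]$. On $Q=[-1,1]^2$, put

$$e(a,b)=5a^2+\varphi(a)^2b^2 .$$

Then $e_{aa}\ge8$ and

$$\det\nabla^2e=2\varphi^2\left[10+(2\varphi\varphi''-6\varphi'^2)b^2\right]\ge4\varphi^2 .$$

Thus $e$ is convex on $Q$. Its Hessian is positive definite where $\varphi(a)\ne0$ and has kernel $\{0\}\times\mathbb R$ where $\varphi(a)=0$. Let $\Omega$ be the epigraph of the finite convex function

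$$f(\xi)=\max_{z\in Q}\,\{z^T\xi-e(z)\},\qquad\xi\in\mathbb R^2 .$$

The normal cone at $(\xi,f(\xi))$ is generated by the vectors $(z,-1)$ for which $z$ attains the maximum.

For $z=(a,b)\in\operatorname{int}Q$, define

$$x(z)=\left(\nabla e(z),\ z^T\nabla e(z)-e(z)\right)\in\partial\Omega,$$

and let $S=x(\operatorname{int}Q)$. The maximizers for $\xi=\nabla e(z)$ form a convex set that contains $z$ and on which $e$ is affine. If $\varphi(a)\ne0$, this set is $\{z\}$. If $\varphi(a)=0$, it is $\{a\}\times[-1,1]$, because $\nabla e=(10a,0)$ along that segment. Hence $r(x(z))$ equals 1 in the first case and 2 in the second. Moreover, $K(S)$ is the image of

$$\Phi(z,\mu)=x(z)+\mu(z,-1),\qquad z\in\operatorname{int}Q,\quad\mu>0 .$$

The map $\Phi$ is injective, since $y=\Phi(z,\mu)$ determines $y-P(y)=\mu(z,-1)$. With $H=\nabla^2e(z)$, its derivative in the direction $(\dot z,\dot\mu)$ is $\dot x+\dot\nu$, where

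$$\dot x=(H\dot z,\ z^TH\dot z),\qquad\dot\nu=(\mu\dot z+\dot\mu z,\ -\dot\mu).$$

Since $\dot x^T\dot\nu=\mu\dot z^TH\dot z\ge0$, the sum vanishes only if $\dot\nu=0$, that is, only if $(\dot z,\dot\mu)=0$. Therefore $\Phi$ is a diffeomorphism onto $K$, which is open and connected. From $P(\Phi(z,\mu))=x(z)$ we see that $P$ is $C^\infty$ on $K$ and that

$$\operatorname{rank}P'=\operatorname{rank}H=3-r(x(z)).$$

This is (5).

If $a$ is a boundary point of the zero set of $\varphi$, then $r\circ P$ is not constant near $\Phi(z,\mu)$. By Lemma 2.1, no set is a class-$C^1$ identifiable surface there. For the first assertion take $\varphi(a)=a$, so that $\Omega$ is semialgebraic and $\Phi$ is polynomial. For the second, let the zero set of $\varphi$ be a nowhere dense compact subset of $(-1,1)$ of positive measure. □

We turn to the positive results, in the following setting.

*Assumption* 2. The set $W\subset\mathbb R^n\setminus\Omega$ is nonempty, bounded, open, and convex, and all its points are nondegenerate.

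In Lemmas 2.3–2.6 we suppose that Assumption 2 holds, and we write

$$S=P(W),\qquad X=P(\overline W).$$

The set $X$ is compact and is the closure of $S$.

LEMMA 2.3.

(i) *For $x\in S$, we have $\{y\in\overline W\mid P(y)=x\}=\overline W\cap(x+V(x))$.*

(ii) *If $y_j\to y$ in $W$, then $r(P(y_j))\le r(P(y))$ for large $j$. If equality holds for all large $j$, then $V(P(y_j))\to V(P(y))$.*

*Proof.* (i) The set $W\cap(x+N(x))$ is nonempty and relatively closed in the convex set $W\cap(x+V(x))$. It is also relatively open, by (2), so the two sets coincide. An affine subspace that meets $W$ meets $\overline W$ in the closure of its intersection with $W$. The claim now follows from (4).

(ii) Let $y+2\delta B\subset W$, and suppose that $V(P(y_j))\to V'$ along a subsequence on which the dimension is constant. By (i), $P$ is constant on $y_j+\delta B_{V(P(y_j))}$ for large $j$. By continuity, it is constant on $y+\delta B_{V'}$, so $V'\subset V(P(y))$. Both assertions follow from compactness of the Grassmannians. □

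Call $x\in S$ *regular* if $r$ is constant on a neighborhood of $x$ in $X$. Such a neighborhood may involve points of $\overline W$ that are far from a given preimage of $x$. The next lemma shows that regularity can nevertheless be tested on one small transversal.

LEMMA 2.4. *Let $\bar y\in W$ and $\bar x=P(\bar y)$, and let $L$ be a subspace complementary to $V=V(\bar x)$. Suppose that $r(P(\bar y+w))=r(\bar x)$ for all small $w\in L$. Then, for all small $\epsilon>0$, $P$ maps $\bar y+\epsilon\overline B_L$ homeomorphically onto a neighborhood of $\bar x$ in $X$. In particular, $\bar x$ is regular.*

*Proof.* If $L=\{0\}$, then $X=\{\bar x\}$ by Lemma 2.3(i). Otherwise, Lemma 2.3(ii) shows that, for small $\epsilon$ and $w\in\epsilon\overline B_L$,

$$V(P(\bar y+w))=\{v+\Gamma(w)v\mid v\in V\},\tag{6}$$

where $\Gamma(w):V\to L$ is linear, depends continuously on $w$, and vanishes at $w=0$. The subspace (6) meets $L$ only at the origin. Hence $P$ is injective on the compact set $\bar y+\epsilon\overline B_L$, and so is a homeomorphism onto its image.

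Let $C=\{v\in V\mid\bar y+v\in\overline W\}$, a compact convex set containing the origin. If $v\in C$ and $\|w\|=\epsilon$, then $w+\Gamma(w)v\ne0$. Otherwise, by Lemma 2.3(i), the point

$$\bar y+v=(\bar y+w)+(v+\Gamma(w)v)$$

would project to both $\bar x$ and $P(\bar y+w)$. By compactness, there is $\eta>0$ such that

$$\|w+\Gamma(w)v\|>\eta\quad\text{whenever }\|w\|=\epsilon,\ v\in C+\eta B_V .$$

Fix $v\in C+\eta B_V$. Then $tv$ lies in the same set for $0\le t\le1$, so $w\mapsto w+t\Gamma(w)v$ is a homotopy from the identity whose boundary values avoid $\eta B_L$. By Brouwer degree, $w+\Gamma(w)v$ takes every value in $\eta B_L$ as $w$ ranges over $\epsilon B_L$.

Consequently, each point of the open set $G=\bar y+C+\eta B_V+\eta B_L$ lies in $\bar y+w+V(P(\bar y+w))$ for some $w\in\epsilon B_L$. Lemma 2.3(i) gives $P(\overline W\cap G)\subset P(\bar y+\epsilon B_L)$. It also shows that the compact set $P(\overline W\setminus G)$ does not contain $\bar x$. The result follows. □

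The hypothesis of Lemma 2.4 holds whenever $\bar x$ is regular. Thus the regular points form an open subset of $X$, and each regular point $x$ has arbitrarily small open neighborhoods in $X$ that are homeomorphic to $\mathbb R^{n-r(x)}$.

The central step is to show that local closedness forces regularity. We use Alexander–Spanier cohomology $H_c^q$, with compact supports and coefficients in $\mathbb Z_2$, on locally compact subsets of Euclidean spaces. The following facts are standard; see [1, Chaps. II and V] and [15, Chap. 6].

- **(T1)** The inclusion of an open subset $G'\subset G$ induces maps $H_c^q(G')\to H_c^q(G)$, compatibly with composition. The sequence $H_c^{q-1}(G\setminus G')\to H_c^q(G')\to H_c^q(G)$ is exact.
- **(T2)** $H_c^q(\mathbb R^m)$ is $\mathbb Z_2$ for $q=m$ and zero otherwise. If $D$ is open in a topological $m$-manifold $E$ and homeomorphic to $\mathbb R^m$, then $H_c^m(D)\to H_c^m(E)$ is injective (Poincaré duality).
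- **(T3)** If $Z\subset\mathbb R^d$ is locally compact and has empty interior, then $H_c^q(Z)=0$ for $q\ge d$ (Alexander duality).
- **(T4)** A proper continuous surjection with convex fibers induces isomorphisms on $H_c^q$ (Vietoris–Begle). These commute with the maps in (T1) for open subsets of the target and their preimages.

LEMMA 2.5. *If $O\subset\mathbb R^n$ is open and $S\cap O=X\cap O$, then every point of $S\cap O$ is regular.*

*Proof.* Let $\Sigma$ be the set of nonregular points of $S\cap O$, and suppose that it is nonempty. It is closed in $X\cap O$, and hence locally compact. We shrink $O$ several times, each time replacing $\Sigma$ by its intersection with the new $O$.

*Step 1: a portion of $\Sigma$ has small dimension.* The set $W$ is a countable union of compact sets, whose images cover $\Sigma$. By Baire's theorem, we can shrink $O$ so that $\emptyset\ne\Sigma\subset P(C)$ for a single compact set $C\subset W$.

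Let $x_j\to x$ in $\Sigma$, and choose preimages $y_j\in C$. Every subsequence of $\{y_j\}$ has a further subsequence that converges to a preimage of $x$ in $W$. By Lemma 2.3(ii), $r$ is upper semicontinuous on $\Sigma$. Choose $\bar x\in\Sigma$ at which $r$ is smallest, and shrink $O$ around $\bar x$ so that $r$ is constant on $\Sigma$. The same subsequence argument now shows that $V(\cdot)$ is continuous on $\Sigma$.

Fix $\bar y\in W$ with $P(\bar y)=\bar x$, and put $U=U(\bar x)$ and $d=\dim U$. After shrinking $O$ once more, for every $x\in\Sigma$ the subspace $V(x)$ is complementary to $U$, and the point $\zeta(x)$ at which $x+V(x)$ meets $\bar y+U$ lies in $W$. The map $\zeta$ is continuous, and $P(\zeta(x))=x$ by Lemma 2.3(i). Thus $\Sigma$ is homeomorphic to $\zeta(\Sigma)$.

If some $\zeta(x)$ were interior to $\zeta(\Sigma)$ relative to $\bar y+U$, then Lemma 2.4, applied at $\zeta(x)$ with $L=U$, would show that $x$ is regular. So $\zeta(\Sigma)$ has empty interior, and (T3) gives

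$$H_c^q(\Sigma)=0\qquad\text{for }q\ge d.\tag{7}$$

*Step 2: a tube around the fiber of $\bar x$.* Define

$$Y=\{y\in\overline W\mid\|\Pi_U(y-\bar y)\|<\eta\}.$$

By Lemma 2.3(i), the preimage of $\bar x$ in $\overline W$ is exactly the set on which $\Pi_U(y-\bar y)=0$. By compactness, we can fix $\eta>0$ so that $P(Y)\subset O$ and $\bar y+\eta B\subset W$. The compact set $P(\overline W\setminus Y)$ does not contain $\bar x$.

The map $y\mapsto\Pi_U(y-\bar y)$ is a proper surjection from $Y$ onto $\eta B_U$ with convex fibers. By (T4) and (T2),

$$H_c^q(Y)=0\qquad\text{for }q\ne d.\tag{8}$$

*Step 3: a nonzero class of degree greater than $d$.* Since $\bar x$ is not regular, Lemmas 2.4 and 2.3(ii) provide points $x_1\in S$ arbitrarily close to $\bar x$ with $r(x_1)<r(\bar x)$. Take one in $O\setminus P(\overline W\setminus Y)$. It is regular, because $r=r(\bar x)$ on $\Sigma$. Put $m=n-r(x_1)$, so that $m>d$.

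Let $E=(X\cap O)\setminus\Sigma$. Choose an open neighborhood $D$ of $x_1$ in $E$ that is homeomorphic to $\mathbb R^m$ and disjoint from $P(\overline W\setminus Y)$. The set $E$ is a disjoint union of manifolds, each open and closed in $E$. Hence $H_c^m(D)\to H_c^m(E)$ is injective, by (T2). Since $m-1\ge d$, (7) and (T1) show that $H_c^m(E)\to H_c^m(X\cap O)$ is also injective. Therefore

$$\mathbb Z_2=H_c^m(D)\longrightarrow H_c^m(X\cap O)\quad\text{is nonzero.}\tag{9}$$

Let $\widetilde D$ and $\widetilde X$ be the preimages of $D$ and $X\cap O$ in $\overline W$. The map $P:\widetilde X\to X\cap O$ is a proper surjection with convex fibers. By (9) and (T4), the map $H_c^m(\widetilde D)\to H_c^m(\widetilde X)$ is nonzero. But $\widetilde D\subset Y\subset\widetilde X$ are open subsets of $\overline W$, so this map factors through $H_c^m(Y)$, which is zero by (8). This contradiction completes the proof. □

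It remains to construct defining functions at a regular point. The functions $h_i$ below are, locally, $\mathcal U$-Lagrangians of the indicator of $\Omega$ in the sense of [11]. The map $\Lambda$ is the resolvent of Spingarn's partial inverse [16].

LEMMA 2.6. *Let $\bar y\in W$, and suppose that $\bar x=P(\bar y)$ is regular. Then $S$ is a class-$C^1$ identifiable surface at $\bar y$, with functions $g_i$ that are convex and are nonpositive on $\Omega$ near $\bar x$. If, for some $p\ge2$, $P$ is $C^{p-1}$ near $\bar y$ and (5) holds at $\bar y$, then the $g_i$ are $C^p$ near $\bar x$.*

*Proof.* Translate so that $\bar x=0$, and write $U,V,r$ for $U(0),V(0),r(0)$. Then $\bar y$ is a nonzero vector in $V$. Let $v_1,\dots,v_r\in W$ be the vertices of a small simplex with centroid $\bar y$ in the affine space $\bar y+(V\cap\bar y^\perp)$. They form a basis of $V$.

Apply Lemma 2.4 with $L=U$, and put $X_1=P(\bar y+\epsilon\overline B_U)\subset S$. For $x=P(\bar y+w)\in X_1$, let $s_i(x)=\Gamma(w)v_i\in U$. The maps $s_i$ are continuous, $s_i(0)=0$, and $v_i+s_i(x)\in V(x)$ by (6). If $\epsilon$ is small, then $x+v_i+s_i(x)\in W$, so Lemma 2.3(i) gives $v_i+s_i(x)\in N(x)$. That is,

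$$v_i^T(z-x)+s_i(x)^T\Pi_U(z-x)\le0\qquad(x\in X_1,\ z\in\Omega).\tag{10}$$

Suppose that $x,z\in X_1$ and $\Pi_Ux=\Pi_Uz$. Using (10) in both orders gives $v_i^T(z-x)=0$ for all $i$, so $x=z$. Thus $\Pi_U$ is injective on the compact set $X_1$. By (4),

$$w^T\Pi_UP(\bar y+w)\ge\|P(\bar y+w)\|^2>0\qquad(w\in U,\ \|w\|=\epsilon).$$

By Brouwer degree, $\Pi_UX_1$ therefore contains a ball $\delta B_U$. Let $\chi:\delta B_U\to X_1$ be the continuous inverse of $\Pi_U$, and define, for $u\in\delta B_U$ and $\|\Pi_Uz\|<\delta$,

$$h_i(u)=-v_i^T\chi(u),\qquad g_i(z)=v_i^Tz+h_i(\Pi_Uz)=v_i^T\bigl(z-\chi(\Pi_Uz)\bigr).\tag{11}$$

From (10),

$$s_i(\chi(u))^T(u'-u)\le h_i(u')-h_i(u)\le s_i(\chi(u'))^T(u'-u).$$

Hence $h_i$ is convex and $C^1$, with $\nabla h_i=s_i\circ\chi$. Taking $x=\chi(\Pi_Uz)$ in (10) shows that $g_i(z)\le0$ for $z\in\Omega$.

The common zero set of the $g_i$ is $\chi(\delta B_U)$, which agrees with $S$ near the origin. On this set, the gradients $\nabla g_i(x)=v_i+s_i(x)$ are linearly independent normals. At the origin their average is $\bar y$. This verifies Definition 2(a) with $p=1$.

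For the last assertion, put

$$\Lambda(y)=\Pi_UP(y)+\Pi_V(y-P(y)).$$

This map is $C^{p-1}$ near $\bar y$. Its derivative $\Lambda'(\bar y)=P'(\bar y)+\Pi_V$ is nonsingular by (5), so it has a $C^{p-1}$ local inverse. For $u$ near $0$ and $\lambda$ near $\bar\lambda=(1/r,\dots,1/r)$, the point

$$y(u,\lambda)=\chi(u)+\sum_{i=1}^r\lambda_i\bigl(v_i+\nabla h_i(u)\bigr)$$

is near $\bar y$ and projects to $\chi(u)$. Thus $\Lambda(y(u,\lambda))=u+\sum_i\lambda_iv_i$, and $y(u,\lambda)$ is $C^{p-1}$.

If $e_i$ is the $i$th unit vector and $t>0$ is small and fixed, then

$$y(u,\bar\lambda+te_i)-y(u,\bar\lambda)=t\bigl(v_i+\nabla h_i(u)\bigr).$$

So $\nabla h_i$ is $C^{p-1}$, and $g_i$ is $C^p$, near the origin. □

We can now state the main result.

THEOREM 2.7. *Suppose that Assumptions 1 and 2 hold. Let $\bar y\in W$ and $\bar x=P(\bar y)$.*

(i) *$P(W)$ is a class-$C^1$ identifiable surface at $\bar y$ if and only if it is locally closed at $\bar x$.*

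(ii) *For $2\le p\le\infty$, $P(W)$ is a class-$C^p$ identifiable surface at $\bar y$ if and only if it is locally closed at $\bar x$, $P$ is $C^{p-1}$ near $\bar y$, and $P'(\bar y)$ is invertible on $U(\bar x)$.*

*In both cases the defining functions can be chosen convex, and nonpositive on $\Omega$ near $\bar x$.*

*Proof.* Necessity follows from Definition 2(a)(i) and Lemma 2.1. If $P(W)$ is locally closed at $\bar x$, then $\bar x$ is regular by Lemma 2.5, and Lemma 2.6 applies. □

Part (i) is analogous to the classical fact that an orbit of a Lie group action is embedded exactly when it is locally closed. Here there is no homogeneity, and Theorem 2.2 shows that the dimension of the fibers can jump when local closedness is not assumed.

Theorem 2.7 concerns only the normals that are represented in $W$. For Wright's full definition, we obtain the following exact converse to his theorem.

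THEOREM 2.8. *Suppose that Assumption 1 holds, and let $S\subset\partial\Omega$ be connected. Then $S$ is a class-$C^1$ identifiable surface if and only if*

(a) *$K(S)$ is open, and*

(b) *whenever $x_j\to x$ in $S$, some sequence $\nu_j\in N(x_j)$ has a cluster point in $\operatorname{ri}N(x)$.*

*For $2\le p\le\infty$, it is a class-$C^p$ identifiable surface if and only if, in addition, $P$ is $C^{p-1}$ and satisfies (5) on $K(S)$.*

*Proof.* For the necessity of (b), take $\nu_j=\sum_i\nabla g_i(x_j)$ for large $j$. The other conditions are necessary by Lemma 2.1.

Conversely, assume (a) and (b). Fix $\bar y\in K=K(S)$, and let $\bar x=P(\bar y)$. Write $K$ as a union of compact sets $C_j$ with $C_j\subset\operatorname{int}C_{j+1}$. We claim that some $P(C_j)$ is a neighborhood of $\bar x$ in $S$. If not, there are $x_j\in S\setminus P(C_j)$ with $x_j\to\bar x$. By (b), some sequence $x_j+\nu_j$ with $\nu_j\in N(x_j)$ has a cluster point in $K$. Then $x_j+\nu_j\in C_j$ for some large $j$, which is impossible. So $S$ agrees near $\bar x$ with $P(C)$ for a compact set $C\subset K$.

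Let $C'$ be the convex hull of $\bar y$ and $C\cap P^{-1}(\bar x)$. It is a compact subset of the convex set $\bar x+\operatorname{ri}N(\bar x)\subset K$. For small $\delta>0$, the set $W=C'+\delta B$ lies in $K$ and satisfies Assumption 2.

The compact set $P(C\setminus W)$ does not contain $\bar x$, and $P(W)\subset S$. Hence $P(W)$, $S$, and the compact set $P(C)$ all agree near $\bar x$. In particular, $P(W)$ is locally closed there. Theorem 2.7 shows that $S$ is an identifiable surface of the required class at $\bar y$. □

Partial smoothness [12] requires that $S$ be a manifold, that its normal space be $V(x)$, and that *every* vector of $N(x)$ be a limit of vectors in $N(x_j)$. Given (a), Theorem 2.8 assumes no manifold structure. It asks for only one limiting vector in $\operatorname{ri}N(x)$, which may depend on the sequence. By Theorem 2.2, condition (b) cannot be omitted.

## 3. Minimal identifiable sets and finite identification

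Drusvyatskiy and Lewis [3] observed that a minimal identifiable set exists precisely when the images of shrinking neighborhoods eventually stabilize. Under nondegeneracy on a ball, a single coincidence among these images already produces a surface.

THEOREM 3.1. *Suppose that Assumption 1 holds and that the ball $\bar y+\rho_0B\subset\mathbb R^n\setminus\Omega$ consists of nondegenerate points. Let $\bar x=P(\bar y)$ and $S_\rho=P(\bar y+\rho B)$ for $0<\rho\le\rho_0$. Exactly one of the following holds.*

(a) *Any two of the sets $S_\rho$ agree near $\bar x$. Each is a minimal identifiable set and a class-$C^1$ identifiable surface at $\bar y$.*

(b) *No two of the sets $S_\rho$ with different radii agree near $\bar x$, none is locally closed at $\bar x$, and there is no minimal identifiable set at $\bar y$.*

*The nondegeneracy hypothesis holds automatically if $P$ is real analytic on the ball.*

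*Proof.* Suppose that (b) fails. If a minimal identifiable set exists, it agrees near $\bar x$ with $S_\rho$ for all small $\rho$. If $S_\rho$ and $S_{\rho'}$ agree near $\bar x$, with $\rho'<\rho$, then both agree there with the compact set $P(\bar y+\rho'\overline B)$. So in every case some $S_\rho$ is locally closed at $\bar x$.

By Theorem 2.7, this set is a class-$C^1$ identifiable surface at $\bar y$. By Lemma 2.1, $r\circ P$ is constant near $\bar y$. Lemma 2.4, with $W=\bar y+\rho_0B$, then shows that every $S_\rho$ agrees with $S_{\rho_0}$ near $\bar x$. Since every identifiable set contains some $S_\rho$, these sets are minimal. Thus (a) holds.

Finally, let $P$ be analytic on $W=\bar y+\rho_0B$, and let $y\in W$ and $x=P(y)$. The map $P$ is constant on $W\cap(x+\operatorname{ri}N(x))$, a nonempty relatively open subset of the convex set $W\cap(x+V(x))$. It is therefore constant on the latter set, and (2) follows from (4). □

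In particular, a minimal identifiable set at an exterior point $\bar y$ can fail to be a $C^1$ manifold near $P(\bar y)$ only if degenerate points accumulate at $\bar y$.

We finish by applying Theorem 2.7 to the gradient projection method

$$x_{k+1}=P(x_k-\sigma_k\nabla F(x_k)),\qquad x_0\in\Omega,\quad\sigma_k>0.\tag{12}$$

In [18, Thm. 3.1] the steplengths lie in an interval $[\bar\sigma,1]$ with $\bar\sigma>0$. Here they may tend to zero, so the points being projected need never enter $W$. Identification by subgradient projection methods was studied by Flåm [6], and estimates of the type (13) below appear in [2] and, for $C^1$ manifolds, in [19].

THEOREM 3.2. *Suppose that Assumptions 1 and 2 hold and that $F$ is continuously differentiable. Let $x^*$ satisfy $-\nabla F(x^*)\in N(x^*)$ and $x^*-\nabla F(x^*)\in W$, and let $P(W)$ be locally closed at $x^*$. If the sequence (12) converges to $x^*$ and $\sum_k\sigma_k=\infty$, then $x_k\in P(W)$ for all large $k$.*

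*Proof.* Translate so that $x^*=0$. By Lemma 2.5, we may use the construction in Lemma 2.6 with $\bar y=-\nabla F(0)$. For $x$ near the origin, let

$$R(x)=x-\chi(\Pi_Ux)\in V.$$

By (11), $R$ is $C^1$, with $R'(0)=\Pi_V$, and $R(x)=0$ implies $x\in P(W)$. For $x\in\Omega$ we have $v_i^TR(x)=g_i(x)\le0$. Since the $v_i$ form a basis of $V$ with average $\bar y$, there is $\kappa>0$ such that

$$\nabla F(0)^TR(x)=\frac1r\sum_{i=1}^r|v_i^TR(x)|\ge\kappa\|R(x)\|.\tag{13}$$

Let $k$ be large, write $R_k=R(x_k)$, and suppose that $R_{k+1}\ne0$. Put $a_k=R_{k+1}/\|R_{k+1}\|\in V$. The vector $x_k-x_{k+1}-\sigma_k\nabla F(x_k)$ belongs to $N(x_{k+1})$, and $x_{k+1}-R_{k+1}\in\Omega$. With (13), this gives

$$a_k^T(x_k-x_{k+1})\ge\sigma_ka_k^T\nabla F(x_k)\ge\sigma_k(\kappa-o(1)).$$

Also, $\|x_k-x_{k+1}\|\le\sigma_k\|\nabla F(x_k)\|$. By continuity of $R'$,

$$\|R_k\|\ge a_k^TR_k\ge\|R_{k+1}\|+a_k^T(x_k-x_{k+1})-o(1)\sigma_k .$$

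Hence, for all large $k$, whether or not $R_{k+1}$ vanishes,

$$\|R_{k+1}\|\le\max\{0,\ \|R_k\|-\tfrac12\kappa\sigma_k\}.$$

Since $\sum_k\sigma_k=\infty$, the vectors $R_k$ reach zero after finitely many steps and remain there. □
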